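# Closed-form feasible descent directions without linear independence, and their least radical depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible descent direction solves a system of $p$ strict homogeneous linear inequalities in $n$ unknowns. We give an explicit formula that solves every solvable system of this kind. It uses only arithmetic operations and square roots of positive quantities, so it is real analytic. Its length is polynomial in $p$ for fixed $n$, but exponential in general. We also prove that the least depth of nested square roots in such a formula is exactly $\min\{p,n\}-1$. This depth is attained by a second construction, whose exponents we do not compute. The lower bound holds even if arbitrary analytic functions of one variable are admitted. We obtain an explicit feasible directions method whose accumulation points are Fritz John points when the data are $C^1$. We also extend Sontag's universal formula to any number of strictly compatible affine constraints.

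**Key words.** Nonlinear constrained optimization, Feasible directions method, Universal formula, Nested radicals, Global convergence

## 1. Introduction

Gradient projection methods, which go back to Rosen [1], are attractive because their search direction can be written down. Hu [2], for example, combines a descent direction with an inward direction, both computed from one projection matrix. That method needs linearly independent active gradients, a working set, and sign tests that make the direction discontinuous. Methods such as [3,4] dispense with linear independence, but solve an optimization subproblem at each iteration. In both cases the task is to find $z$ with

$$A^Tz>0,\qquad A=(a_1,\dots,a_p)\in R^{n\times p}.\tag{1}$$

We ask whether one analytic expression can solve (1) whenever it is solvable, and how simple that expression can be.

The same question arises in control. Sontag's universal formula [5],

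$$u=-\frac{\|b\|^2\,b}{\sqrt{c^2+\|b\|^4}-c},$$

solves the single inequality $c+b^Tu<0$ whenever possible. It was extended to controls in Euclidean and certain Minkowski balls [6,7], and Sontag posed the problem of treating general convex control sets [8]. Ong and Cortés [9] gave a smooth formula for two inequalities. For any number of inequalities, Mestres, Cortés and Sontag [10] define a smooth solution implicitly, as a minimizer, and report that they know of no closed form.

Put $r=\min\{p,n\}$. This paper has two main results.

- An explicit formula with square roots nested $2r-1$ deep solves (1) without any rank assumption. After normalization, each inequality holds with at least $3/(4p)$ of its largest possible slack (Theorem 1).
- The least nesting depth of a formula for (1) is exactly $r-1$ (Theorems 3 and 4).

Thus $m$ affine inequalities in $n$ unknowns need exactly $\min\{m,n\}$ levels of square roots, and Sontag's formula is the case $m=1$. We also answer the question of [8] for polyhedra with nonempty interior (Theorem 5).

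The bare existence of a solution in nested square roots can be extracted from the approximation theory of Nash functions, due to Mostowski, Efroymson and Pecker [11,12,13]. We borrow from that theory the device $S+\sqrt{S^2+P}$ and the use of the Łojasiewicz inequality. Related counts of square roots and of sign tests appear in [14,15]. We also use the link between matrix scaling and linear inequalities [16], and Lemma 1 adapts the analysis of infeasible interior point methods [17]. To our knowledge, the explicit formula, its slack bound and the exact depth are new.

## 2. Description of Algorithm

Consider the problem

$$\min f_0(x)\quad\text{s.t.}\quad f_j(x)\le0,\quad j=1,\dots,m,\tag{2}$$

with feasible set $X\subset R^n$ and gradients $g_j=\nabla f_j$. We make two assumptions.

**A1:** $X$ is nonempty.

**A2:** $f_0,\dots,f_m$ are of class $C^1$.

Vectors are *positively dependent* if a nontrivial nonnegative combination of them vanishes. By Gordan's theorem, (1) is solvable exactly when the columns of $A$ are not positively dependent. Let $U$ be the open set of these matrices.

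For an index set $J$, write $A_J=(a_j,\ j\in J)$ and $M_J=A_J^TA_J$. Vectors indexed by $J$ are extended by zeros. The vector of ones is $e$ and the identity matrix is $E$. The product $\circ$ and quotients of vectors are componentwise.

**Definition.** A *formula* on a set $V$ is a finite sequence of functions on $V$, called terms. Each term is one of the following:

- a coordinate or a constant;
- a sum, difference or product of earlier terms;
- a quotient of earlier terms, with a denominator that has no zero on $V$;
- the square root of an earlier term that is positive on $V$.

The *length* is the number of terms. Coordinates and constants have *depth* 0, an arithmetic operation takes the larger depth of its arguments, and a square root adds 1. A *universal formula* is a formula on $U$ whose output $z$ satisfies (1) for all $A\in U$.

A formula on an open set is real analytic. A positive definite linear system of order $k$ is solved by $O(k^3)$ arithmetic terms, since Gaussian elimination has positive pivots.

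Let $M$ be positive semidefinite of order $k$, with $x^TMx>0$ for all nonzero $x\ge0$. The function $\frac12\lambda^TM\lambda-\sum\ln\lambda_i$ has a unique minimizer $\lambda^*>0$, the *center* of $M$, and $\lambda^*\circ M\lambda^*=e$. Call $\lambda>0$ *balanced* if $\frac34e\le\lambda\circ M\lambda\le e$. By the Cauchy–Schwarz inequality, a balanced vector satisfies

$$\lambda^TM\lambda\le k,\qquad \sum_i\frac{x_i}{\lambda_i}\le\frac43\sqrt{k\,x^TMx}\quad\text{for all }x\ge0.\tag{3}$$

For the center, the factor $\frac43$ can be omitted.

Given $\nu>0$ and a constant $K\ge2$, put

$$\mu_t=\max\{1,K^2(1-\tfrac1{16k})^t\},\quad \tau_t=\frac{\mu_t-1}{K^2-1},\quad \lambda^{(0)}=K\nu,\quad h=M\lambda^{(0)}-K/\nu,$$

$$\lambda^{(t+1)}=\big(M+\mu_{t+1}\operatorname{diag}(\lambda^{(t)})^{-2}\big)^{-1}\big(2\mu_{t+1}/\lambda^{(t)}+\tau_{t+1}h\big).\tag{4}$$

Define $\mathcal N(M,\nu,K)=\lambda^{(t)}$ with $t=\lceil32k\ln K\rceil$. This is a fixed rational function of $(M,\nu)$.

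**Formula A**

**Step 1:** Put $\lambda^{\{i\}}=1/\|a_i\|$ for $i=1,\dots,p$.

**Step 2:** For $k=2,\dots,r$ and each index set $L$ with $|L|=k$, put $\eta=k^{-19}$ and

$$\nu=\sum_{j\in L}\lambda^{L\setminus j},\qquad G=\operatorname{diag}(\nu)\,M_L\operatorname{diag}(\nu),$$

$$S=1-8k\eta\,\|\mathcal N(G+\eta E,e,k^{12})\|^2,\qquad P=\frac{\det G}{\det(G+\eta E)},$$

$$\theta=\sqrt{1+\frac{S}{\sqrt{S^2+P}}},\qquad \lambda^L=\mathcal N(M_L,\nu/\theta,k^{12}).$$

**Step 3:** For $p\le n$ put $\lambda=\lambda^{\{1,\dots,p\}}$. For $p>n$ put

$$\lambda=\mathcal N\Big(A^TA,\sum_{|J|=n}\lambda^J,\ p^{n+1}\Big).$$

The output is $z=A\lambda$.

The idea of Step 2 is that the proper subsets of $L$ determine the center of $M_L$ up to bounded factors and one common scale. The two square roots supply that scale.

For (2), let $A(x)\in R^{(n+1)\times(m+1)}$ have the columns $(g_0(x),0)$ and $(g_j(x),f_j(x))$, $j=1,\dots,m$. For $x\in X$, they are positively dependent exactly when $x$ is a Fritz John point.

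**Algorithm B**

**Step 0:** Choose $x^0\in X$ and $\alpha\in(0,1)$, and set $t=0$.

**Step 1:** Evaluate Formula A at $A(x^t)$. If an operation is undefined or the output violates (1), STOP. Otherwise write $-z/\|z\|=(q,\zeta)$ with $q\in R^n$.

**Step 2:** Find the largest $\beta\in\{1,\frac12,\frac14,\dots\}$ such that

$$x^t+\beta q\in X,\qquad f_0(x^t+\beta q)\le f_0(x^t)+\alpha\beta g_0(x^t)^Tq.$$

**Step 3:** Put $x^{t+1}=x^t+\beta q$, increase $t$ by one, and return to Step 1.

## 3. Global Convergence of Algorithm

We begin by proving that Formula A is valid throughout $U$.

**Lemma 1** If $K^{-1}\le\nu_i/\lambda_i^*\le K$ for all $i$, then all vectors in (4) are positive and $\mathcal N(M,\nu,K)$ is balanced.

**Proof** The recursion commutes with positive diagonal scaling. So assume $\lambda^*=e$, that is, $Me=e$. Put $s^{(t)}=M\lambda^{(t)}-\tau_th$. Then $\lambda^{(0)}$ and $s^{(0)}=K/\nu$ have components in $[1,K^2]$.

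We show by induction that $\lambda^{(t)}>0$ and

$$\lambda^{(t)}\circ s^{(t)}=\mu_t(e-w),\qquad w\ge0,\quad\|w\|\le\tfrac14 .$$

This holds for $t=0$ with $w=0$. Drop the index $t$, mark the index $t+1$ by $+$, and put $\beta=1/(16k)$.

Let $\bar\lambda=e+\tau(\lambda^{(0)}-e)$ and $\bar s=e+\tau(s^{(0)}-e)$. Then $M(\lambda-\bar\lambda)=s-\bar s$, so $(\lambda-\bar\lambda)^T(s-\bar s)\ge0$. Also

$$\bar\lambda_i\bar s_i=\mu-\tau(1-\tau)(\lambda_i^{(0)}-1)(s_i^{(0)}-1)\le\mu .$$

Hence $\lambda^T\bar s+\bar\lambda^Ts\le2k\mu$. Since $\mu-\mu^+\le\beta\mu$, we also have

$$0\le(\tau-\tau^+)(\lambda^{(0)}-e)\le\beta\bar\lambda,\qquad 0\le(\tau-\tau^+)(s^{(0)}-e)\le\beta\bar s .$$

Write $\lambda^+=\lambda\circ(e+x)$ and $\Lambda=\operatorname{diag}(\lambda)$. By (4), $s^+=\mu^+(e-x)/\lambda$, so $w^+=x\circ x$ and

$$(\Lambda M\Lambda+\mu^+E)x=-(\mu-\mu^+)e+\mu w-(\tau-\tau^+)\Lambda h .$$

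Substitute $h=M(\lambda^{(0)}-e)-(s^{(0)}-e)$. The matrix $(\Lambda M\Lambda+\mu^+E)^{-1}\Lambda M\Lambda$ has norm at most 1. Moreover $1/\lambda_i\le4s_i/(3\mu)$ and $\mu/\mu^+\le16/15$. Therefore

$$\|x\|\le\tfrac{16}{15}\big(\beta\sqrt k+\tfrac14\big)+\frac{4\beta}{3\mu}(\lambda^T\bar s+\bar\lambda^Ts)\le\tfrac13+\tfrac16=\tfrac12 .$$

This completes the induction. At the last step, $\mu=1$ and $\tau=0$. ∎

**Lemma 2** For $A\in U$, Steps 1 and 2 of Formula A have positive radicands and denominators, and each $\lambda^L$ is balanced for $M_L$.

**Proof** We use induction on $k=|L|$. The case $k=1$ is clear. For $k\ge2$ put $B=A_L\operatorname{diag}(\nu)$, so that $G=B^TB$. Applying (3) to $\lambda^{L\setminus j}\le\nu$ gives

$$\|v\|_1\le k\|Bv\|\quad\text{whenever }v\ge0\text{ has a zero component.}\tag{5}$$

For each $i$, one of the vectors $y=\lambda^{L\setminus j}/\nu$ satisfies

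$$0\le y\le e,\qquad y_i\ge1/k,\qquad\|By\|\le\sqrt{k-1}\le k/2.\tag{6}$$

Let $\gamma>0$ be the minimum of $\|Bx\|$ over unit vectors $x\ge0$, and let $x$ attain it. By (6), $\gamma\le k^2$.

*(a) The center $\xi$ of $G$ satisfies $k^{-5}\le\gamma\xi_i\le k$.*

The upper bound follows from $\gamma\|\xi\|\le\|B\xi\|=\sqrt k$. If $\gamma>1/(2k)$, then (3) and (6) give $\xi_i\ge k^{-2}$, which suffices.

If $\gamma\le1/(2k)$, take $y$ from (6) and the largest $t$ with $x-ty\ge0$. Then $t\le kx_i$, and (5) gives $1-tk\le k(\gamma+tk/2)$. Hence $t\ge1/(2k^2)$ and

$$x_i\ge1/(2k^3).\tag{7}$$

Now (3) gives $\gamma\xi_i\ge x_i/\sqrt k\ge k^{-5}$.

*(b) If $\gamma\le k^{-7}$, then*

$$\frac{\gamma^2}{2(\gamma^2+\eta)}\le P\le\frac{\gamma^2}{\gamma^2+\eta}.\tag{8}$$

Let $v$ be a unit eigenvector of $G$, with its sign chosen so that some component is at least $k^{-1/2}$. The largest $t$ with $x-tv\ge0$ lies in $(0,\sqrt k]$. By (5),

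$$\|x-tv\|\le k\gamma+k^{3/2}\|Bv\|.$$

For the least eigenvalue, $\|Bv\|\le\gamma$, so the right side is at most $1/(2k^3)$. Then $v\ge0$ by (7). Thus the least eigenvalue is $\gamma^2$, and $x$ is an eigenvector for it.

For an eigenvector $v\perp x$, the left side is at least 1. So all other eigenvalues are at least $1/(4k^3)$. Their factors in $P$ have a product between $1-4k^4\eta\ge\frac12$ and 1, which proves (8).

*(c) The sign of $S$.*

By (3) and (6), the center of $G+\eta E$ has components in $[k^{-2},k^{10}]$. Lemma 1 shows that $\omega=\mathcal N(G+\eta E,e,k^{12})$ is balanced. By (3),

$$1/(2k)\le(\gamma^2+\eta)\|\omega\|^2\le k .$$

Consequently $S\ge1-8k^2$, and

$$\gamma^2\le\eta\ \Rightarrow\ S\le-1,\qquad\quad S\le0\ \Rightarrow\ \gamma^2+\eta\le8k^2\eta\le k^{-14}.$$

*(d) We have $k^{-2}\le\theta/\gamma\le k^{11}$.*

If $S>0$, then $1<\theta^2\le2$ and $\eta<\gamma^2\le k^4$, which gives the bounds.

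If $S\le0$, then (8) holds. Either $S\le-1$ or $P\ge\frac14$, so $\frac14\le S^2+P\le64k^4$. Rationalizing $\theta^2$ gives

$$\gamma^2\le\frac{\gamma^2}{2048k^6\eta}\le\frac{P}{2(S^2+P)}\le\theta^2\le\frac{P}{S^2+P}\le\frac{4\gamma^2}{\eta}.$$

This proves (d), and both radicands are positive in either case.

The center of $M_L$ is $\nu\circ\xi$. By (a) and (d), $k^{-7}\le\theta\xi_i\le k^{12}$. So Lemma 1 applies to $\lambda^L$. ∎

**Theorem 1** Formula A is a universal formula of depth $2r-1$ and length

$$O\Big(\Big(r^4\sum_{k=1}^r\binom pk+np^4\Big)\log 2p\Big).$$

For every $A\in U$ and every $i$,

$$\frac{a_i^Tz}{\|z\|}\ge\frac3{4p}\max\{a_i^Ty:\ \|y\|\le1,\ A^Ty\ge0\}>0.\tag{9}$$

**Proof** We first show that $\lambda$ is balanced for $A^TA$. For $p\le n$ this is Lemma 2.

Let $p>n$, let $\nu=\sum_{|J|=n}\lambda^J$, and let $\lambda^*$ be the center of $A^TA$. By (3), $\lambda^J\le\sqrt{np}\,\lambda^*$, so $\nu\le p^{n+1}\lambda^*$.

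Conversely, maximize $x_i$ over the polytope $\{x\ge0:Ax=A\lambda^*\}$. The maximum is attained at a vertex, which is supported in some $J$ with $|J|=n$. By (3),

$$\lambda_i^*\le x_i\le\tfrac43\sqrt{np}\,\lambda_i^J\le p^{n+1}\nu_i .$$

Thus Lemma 1 applies.

Now $\|z\|^2\le p$ and $a_i^Tz\ge3/(4\lambda_i)$. Every $y$ in (9) satisfies $\lambda_ia_i^Ty\le z^Ty\le\|z\|$. These inequalities give (9).

Each value of $k$ in Step 2 adds two levels of roots. Each $L$ costs $O(k\log k)$ linear systems and two determinants, and a determinant needs $O(k^4)$ division-free operations. Step 3 costs $O(np\log p)$ systems of order $p$. ∎

**Theorem 2** Under A1 and A2, Algorithm B is well defined and produces feasible iterates with strictly decreasing objective values. It stops only at a Fritz John point. If it does not stop, every accumulation point is a Fritz John point. Such a point is a KKT point if the Mangasarian–Fromovitz condition holds there.

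**Proof** The stopping statement follows from Theorem 1. Let $\gamma(x)$ be the distance from 0 to the convex hull of the columns of $A(x)$. Put $c=3/(4m+4)$. Use the normalized nearest point of that hull as $y$ in (9). This gives

$$g_0^Tq\le-c\gamma,\qquad g_j^Tq+\zeta f_j\le-c\gamma,\qquad\|q\|\le1,\quad|\zeta|\le1.$$

Uniformly on compact subsets of $X$, as $\beta\downarrow0$,

$$f_j(x+\beta q)\le(1-\beta\zeta)f_j(x)-\beta c\gamma(x)+o(\beta),$$

$$f_0(x+\beta q)-f_0(x)-\alpha\beta g_0^Tq\le-(1-\alpha)\beta c\gamma(x)+o(\beta).$$

So the line search is finite. Near a point $x^*$ with $\gamma(x^*)>0$, each iteration lowers $f_0$ by at least a fixed amount. This is impossible at an accumulation point, because there $f_0(x^t)\downarrow f_0(x^*)$. Finally, the Mangasarian–Fromovitz condition excludes a zero multiplier for $f_0$. ∎

## 4. The Least Depth

In a *generalized formula*, a square root may be replaced by $\varphi(R)$. Here $R$ is an earlier term, and $\varphi$ is any real analytic function on an open interval containing all values of $R$. Each such operation adds 1 to the depth. This admits logarithms, exponentials and roots of every order.

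**Theorem 3** Every generalized universal formula has depth at least $r-1$.

**Proof** Let $k=r-1\ge1$, and suppose that the depth is $\ell<k$. With coordinate vectors $\epsilon_i$, define $A(y)$ for $y\in R^k$ by

$$a_i=\epsilon_i\ \ (i\le k),\qquad a_{k+1}=-\sum_{i\le k}y_i\epsilon_i,\qquad a_i=\epsilon_1\ \ (i>k+1).$$

Then $A(y)\in U$ if some $y_i<0$. Every $A(y)$ lies in the closure of $U$, as one sees by adding a small multiple of $\epsilon_{k+1}$ to $a_{k+1}$.

Let $F_j$ be the set of matrices $A(y)$ with $y_1,\dots,y_j>0$ and all other $y_i=0$. We prove the following claim for $j=0,\dots,\ell$.

*There is a ball $O_j$, centered in $F_j$, such that all nonarithmetic terms of depth at most $j$ extend analytically from $O_j\cap U$ to $O_j$.*

For $j=0$ there are no such terms. Assume the claim for some $j\le\ell$.

Each term of depth at most $j$ can be written as $P/Q$. Here $P$ and $Q$ are polynomials in the coordinates and in the nonarithmetic terms of depth at most $j$, and $Q$ has no zero on $U$. Both extend analytically to $O_j$.

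The convex set $O_j\cap\operatorname{aff}F_{j+1}$ meets $U$, at points with $y_{j+1}<0$. It also meets $F_{j+1}$ in a nonempty relatively open set. The identity theorem therefore gives:

(∗) Finitely many analytic functions on $O_j$ that have no zeros in $O_j\cap U$ are simultaneously nonzero at some point of $O_j\cap F_{j+1}$.

Suppose $j<\ell$. For every term $\varphi(P/Q)$ of depth $j+1$, apply (∗) to $Q$ and to $P-cQ$, for each finite endpoint $c$ of the domain of $\varphi$. At the resulting point, $P/Q$ is analytic. Its value lies in the closure of that domain and is not an endpoint. So all these terms extend to a small ball $O_{j+1}\subset O_j$, and the claim follows.

For $j=\ell$, apply (∗) to the denominators of $z$ and to the numerator of $a_1^Tz$. We obtain a point $A(y)\in F_{\ell+1}$ to which $z$ extends continuously, with $A^Tz\ge0$ and $a_1^Tz>0$. This contradicts $a_{k+1}+\sum y_ia_i=0$, since $y\ge0$ and $y_1>0$. ∎

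We now show that this bound is attained. Replacing $A$ by $A/(1+\|A\|_F^2)$, we may work in the compact ball $\mathcal B=\{\|A\|_F\le1\}$. For the rest of this section, all sets of matrices, including $U$, are intersected with $\mathcal B$. Put

$$\Gamma_J=\det M_J,\qquad v_J=A_J\operatorname{adj}(M_J)e,\qquad \sigma_\eta(t)=\tfrac12\Big(1+\frac t{\sqrt{t^2+\eta^2}}\Big).$$

For $\eta>0$, the function $\sigma_\eta$ increases from 0 to 1, and

$$\sigma_\eta(0)=\tfrac12,\qquad t\sigma_\eta(t)\ge-\eta,\qquad\sigma_\eta(t)\ge1-\eta/t\quad(t>0).$$

Let $Z_J$ be the closed set where the columns of $A_J$ are positively dependent. A *gauge* of a closed set $Z$ is a formula on $\mathcal B\setminus Z$ that takes values in $(0,\frac12]$ and tends to 0 at $Z$. A product of gauges is a gauge of the union. We write $f\asymp g$ if $f/g$ lies between two positive constants.

**Lemma 3** Let $\varepsilon$ be a gauge of $Z$, and let $\varphi>0$ be a semialgebraic function on a subset of $\mathcal B\setminus Z$. Suppose that $\varphi$ does not tend to 0 along any sequence converging to a point outside $Z$. Then, for any constant $C$, we have $\varphi\ge C\varepsilon^K$ for all large $K$.

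**Proof** For $0<t\le\frac12$, let $\psi(t)=\min\{1,\inf\{\varphi:\varepsilon\ge t\}\}$. The set $\{\varepsilon\ge t\}$ is compact and misses $Z$, so $\psi(t)>0$. A semialgebraic function of one variable grows at most polynomially [13, §2.6]. Hence $\psi(t)\ge t^{K_0}$ near 0 for some $K_0$. The conclusion follows because $\psi$ is nondecreasing and $\varepsilon\le\frac12$. ∎

**Lemma 4** Let $1\le|L|=k\le r$, and let $Z'$ be the union of the sets $Z_J$ with $J\subsetneq L$. Then $Z_L$ has a gauge $\delta_L$ of depth at most $k-1$ such that $\delta_L\asymp\Gamma_L$ near each point of $Z_L\setminus Z'$.

**Proof** For $L=\{i\}$, take $\delta_L=\|a_i\|^2/2$. For $k\ge2$ we use induction. Put $H=\{\Gamma_L=0\}$. It suffices to find a formula $S$ on $\mathcal B\setminus Z'$, of depth at most $k-2$, with

$$S<0\ \text{ on }Z_L\setminus Z',\qquad S>0\ \text{ on }H\setminus Z_L.\tag{10}$$

Indeed, we can then take

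$$\delta_L=\frac12\Big(1+\frac S{\sqrt{S^2+\Gamma_L}}\Big)\prod_{j\in L}\delta_{L\setminus j}.$$

For $L=\{i,j\}$, take $S=a_i^Ta_j$.

Let $k\ge3$. Let $Z''$ be the union of the sets $Z_J$ with $J\subset L$ and $|J|=k-2$. It has a gauge $\varepsilon$ of depth at most $k-3$. Put

$$C=\operatorname{adj}M_L,\qquad R=-\sum_{j<l}\frac{C_{jl}}{\delta_{L\setminus j}\,\delta_{L\setminus l}}.$$

On $H$ we have $C=cc^T$, where $A_Lc=0$ and $c_j^2=\Gamma_{L\setminus j}$. On $Z_L\setminus Z'$, the kernel of $A_L$ is spanned by a positive vector, so all $C_{jl}>0$ and $R<0$. On $H\setminus Z_L$, some off-diagonal $C_{jl}$ is nonpositive.

*Claim. If $A\in H\setminus Z'$ tends to $A^*\in Z'\setminus Z''$, then $|R|\to\infty$, and eventually $R<0$ exactly when $A\in Z_L$.*

Write $\phi_l=c_l/\delta_{L\setminus l}$, so that $R=-\sum_{j<l}\phi_j\phi_l$. By induction, $|\phi_l|\asymp\Gamma_{L\setminus l}^{-1/2}\to\infty$ if $A^*\in Z_{L\setminus l}$. Otherwise $\phi_l$ is bounded. In particular, eventually $c\ne0$ and $c$ spans $\ker A_L$.

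The space $W=\ker A_L^*$ contains a nonzero $u\ge0$ with some $u_j=0$. Since $A^*\notin Z''$, no nonzero nonnegative vector of $W$ has two zero components. Hence $u_l>0$ for $l\ne j$. Also $W\cap\{x_j=0\}$ is spanned by $u$, since moving from $u$ in another direction would create a second zero. So $\dim W\le2$.

Suppose $\dim W=1$. Then $C$ tends to a positive multiple of $uu^T$. We may choose the sign of $c$ so that $\phi_l$ has a positive limit for each $l\ne j$. Then $A\in Z_L$ exactly when $c_j>0$, and $R=-\phi_j\sum_{l\ne j}\phi_l+O(1)$. This gives the claim.

Suppose $\dim W=2$. The nonnegative vectors of $W$ form a cone generated by $u$ and a vector $u'$, whose only zero is at some $j'\ne j$. Only $\phi_j$ and $\phi_{j'}$ are unbounded, so $R=-(1+o(1))\phi_j\phi_{j'}$. For $I=L\setminus\{j,j'\}$, the matrix $A_I^*$ has independent columns. With $+$ denoting the pseudoinverse,

$$c_I=c_j(-A_I^+a_j)+c_{j'}(-A_I^+a_{j'}).$$

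The vectors in parentheses tend to $u_I'/u_j'>0$ and $u_I/u_{j'}>0$. Thus $A\in Z_L$ exactly when $c_jc_{j'}>0$. The claim is proved.

Now put

$$S=\tfrac34-\prod_{j<l}\sigma_\eta(C_{jl})+\kappa R,\qquad\kappa=\varepsilon^{K_1},\quad\eta=\varepsilon^{K_2}.$$

This has depth at most $k-2$.

By the claim, Lemma 3 applies to $1/(1+\max\{-R,0\})$ on $H\setminus Z_L$. Fix $K_1$ so that $\kappa R\ge-\frac18$ there. On that set, $S\ge\frac34-\frac12-\frac18>0$.

On $Z_L\setminus Z'$, we have $S<0$ wherever $\kappa R\le-1$. By the claim, the remaining points do not accumulate at $Z'\setminus Z''$. Lemma 3 therefore gives $K_2$ with $\min C_{jl}\ge4k^2\eta$ at these points. There the product is at least $\frac78$, so again $S<0$. This proves (10). ∎

For $r\ge2$, put $Y=\bigcup_{|J|=r-1}Z_J$ and $Z=\bigcup_{|J|=r}Z_J$.

**Lemma 5** There is a formula $z^1$ on $U$, of depth at most $r-1$, such that $\liminf\min_ia_i^Tz^1>0$ whenever $A\in U$ tends to a point $A^*\in Z\setminus Y$.

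**Proof** If $p\le n$, take $z^1=v_L/\delta_L$ with $L=\{1,\dots,p\}$. Then $a_i^Tz^1=\Gamma_L/\delta_L$, and Lemma 4 applies.

Let $p>n$. With $J$ ranging over sets of size $n$, define

$$\rho=\prod_J\delta_J,\qquad w=\sum_J\frac{v_J}{\delta_J},\qquad \nu=\sum_J\frac{\det(A_J)\operatorname{adj}(A_J)\,w}{\Gamma_J+\delta_J^2}\in R^p .$$

For $b\in R^p$, let $y(b)$ minimize

$$\sum_{i=1}^p(\nu_ia_i^Ty-b_i)^2+\|y\|^2+(w^Ty-1)^2/\rho .\tag{11}$$

It is the solution of a positive definite linear system. Put $F_i(b)=\nu_ia_i^Ty(b)$, $c_1=1/(2p)$ and $c_2=2^{p+1}$. Define

$$b^0=c_1e,\qquad b_i^{t+1}=\pi(F_i(b^t)),\qquad z^1=(1+\|w\|^2+\|\nu\|^2)\,y(b^{t_0}).$$

The integer $t_0$ and the polynomial $\pi$ depend only on $p$ and are chosen in (d). The depth is at most $n-1$. It suffices to show that every sequence $A\to A^*$ has a subsequence along which all $a_i^Tz^1\to\infty$.

*(a) Asymptotics.* Choose unit solutions $\hat y$ of (1), and pass to a subsequence with $\hat y\to y^*$. Let

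$$\mathcal J=\{J:A^*\in Z_J\},\qquad I=\{i:a_i^{*T}y^*=0\}.$$

Let $J\in\mathcal J$. Since $A^*\notin Y$, the matrix $A_J^*$ has rank $n-1$ and a positive kernel vector. As $A^{*T}y^*\ge0$, we get $J\subset I$, and the columns of $A_J^*$ positively span $(y^*)^\perp$. Carathéodory's theorem, applied to $-a_i^*$, shows that every $i\in I$ lies in some member of $\mathcal J$.

For $J\in\mathcal J$ we have $\operatorname{adj}A_J^*=\pm c^Jy^{*T}$ with $c^J>0$. Lemma 4 gives $\det A_J\ne0$ near $A^*$. The relations $A_J^T\hat y>0$ and $\hat y\to y^*$ determine the sign, and give

$$|\det A_J|\,A_J^{-1}\to c^Jy^{*T}.$$

Since $v_J=\Gamma_JA_J^{-T}e$, and the terms of $w$ with $J\notin\mathcal J$ are bounded, it follows that $\|w\|\to\infty$ and $w/\|w\|\to y^*$.

Put $x^J=A_J^{-1}w$ for $J\in\mathcal J$. Then $x_i^J/\|w\|\to+\infty$ for $i\in J$. Consequently

$$\nu_i=(1+o(1))\sum_{J\in\mathcal J}x_i^J\quad(i\in I),\qquad\nu_i=O(\|w\|)\quad(i\notin I).$$

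*(b) The affine space $\mathcal A=\{(\nu_ia_i^Ty)_{i\in I}:w^Ty=1\}$ eventually meets the box $[c_1,c_2]^I$.*

Let $\Pi=\{y:w^Ty=1,\ A_I^Ty\ge0\}$. It contains a positive multiple of $\hat y$. On $\Pi$ we have $\sum_{i\in J}x_i^Ja_i^Ty=1$ for each $J\in\mathcal J$. Hence $\nu_ia_i^Ty\le c_2$ for $i\in I$.

Let $t_i=\max_\Pi a_i^Ty>0$. By linear programming duality, the polytope $\{x\ge0:A_Ix=w\}$ has a vertex $x$ with $x_i\ge1/t_i$. Its support has at most $n$ elements.

Since $A_I^Ty^*\to0$, we have $\|x\|/\|w\|\to\infty$. So every limit point of $x/\|x\|$ is a positive dependence of $A^*$. Eventually, therefore, $x=x^J$ for some $J\in\mathcal J$, and $\nu_it_i\ge\frac12$. The average of the maximizers over $i\in I$ proves (b).

*(c) For bounded $b$, the vector $F(b)$ is bounded, $\|w\|y(b)\to y^*$, and*

$$F(b)_I=\operatorname{proj}_{\mathcal A}(b_I)+o(1).$$

Consider any sequence $y$ such that $w^Ty\to1$ and $\nu_ia_i^Ty$ is bounded for $i\in I$. By (a), $\|w\|a_i^Ty\to0$ for $i\in I$. The limiting columns span $(y^*)^\perp$, so $\|w\|y\to y^*$. Thus $\|y\|\to0$. The terms of (11) with $i\notin I$ are bounded, and up to $o(1)$ they do not depend on the sequence $y$.

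By (b), the points that realize $\operatorname{proj}_{\mathcal A}(b_I)$ form such a sequence. So the minimum of (11) is bounded. As $\rho\to0$, the points $y(b)$ also form such a sequence. Comparing the two gives

$$\|F(b)_I-b_I\|^2\le\operatorname{dist}(b_I,\mathcal A)^2+o(1).$$

Since $F(b)_I/(w^Ty(b))\in\mathcal A$, Pythagoras' theorem proves (c).

*(d) Choice of $t_0$ and $\pi$.* Let $\hat b^0=c_1e\in R^I$, and let $\hat b^{t+1}$ be the projection of $\operatorname{proj}_{\mathcal A}\hat b^t$ onto the box. The distances $d_t=\operatorname{dist}(\hat b^t,\mathcal A)$ do not increase. Each step lowers the squared distance to a common point by at least $d_t^2$. Hence $d_t^2\le pc_2^2/(t+1)$. Fix $t_0\ge1$ so that this bound gives $d_{t_0}\le c_1/4$.

By Weierstrass' theorem, choose $\pi$ within $c_1/(4pt_0)$ of the projection onto $[c_1,c_2]$, uniformly on $[-(p+2)c_2,(p+2)c_2]$. Projections are nonexpansive. So (c) and induction show that $b^t$ is bounded and

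$$\|b_I^t-\hat b^t\|\le tc_1/(4t_0)+o(1),\qquad t\le t_0.$$

Thus $F_i(b^{t_0})\ge c_1/2-o(1)$ for $i\in I$. For $i\notin I$, we have $\|w\|a_i^Ty(b^{t_0})\to a_i^{*T}y^*>0$. In both cases $a_i^Tz^1\to\infty$. ∎

**Theorem 4** For all $p,n\ge1$, the least depth of a universal formula is exactly $\min\{p,n\}-1$.

**Proof** By Theorem 3, it remains to construct a formula of depth $r-1$. For $r=1$, take $z=a_1$. Let $r\ge2$, and let $\varepsilon$ be a gauge of $Y$ of depth at most $r-2$.

At a limit point of $U$ that is not in $U$, the origin lies on the boundary of the convex hull of the columns. By Carathéodory's theorem in a supporting hyperplane, that point belongs to $Z$. So a sequence in $U$ with a limit outside $Y$ converges to a point of $U$ or of $Z\setminus Y$.

With $J$ ranging over nonempty sets of size at most $r$, put

$$\varphi=\max_J\min_ia_i^Tv_J,\qquad\psi=\min_ia_i^Tz^1 .$$

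Then $\varphi>0$ on $U$. Indeed, the least-norm solution of $A^Ty\ge e$ has the form $y=A_JM_J^{-1}e$, where $A_J$ has independent columns, and $v_J=\Gamma_Jy$.

Define

$$z=\kappa z^1+\sum_Jv_J\prod_{i=1}^p\sigma_\eta(a_i^Tv_J),\qquad\kappa=\varepsilon^{K_1},\quad\eta=\varepsilon^{K_2}.$$

This has depth at most $r-1$. The properties of $\sigma_\eta$ give

$$a_i^Tz\ge\kappa\psi+2^{-p}\varphi-2^p\eta .$$

By Lemma 5, Lemma 3 applies to $\varphi/(-\psi)$ on $\{\psi<0\}$. So we can fix $K_1$ with $\kappa\psi\ge-2^{-p-1}\varphi$ on $U$.

The function $\kappa\psi+2^{-p}\varphi$ is then positive and continuous on $U$. By Lemma 5, it does not tend to 0 at any point of $Z\setminus Y$. By Lemma 3, it exceeds $2^p\eta$ for large $K_2$. Hence $A^Tz>0$ on $U$. ∎

## 5. Affine Constraints

We now turn to the system

$$c_i+b_i^Tu<0,\qquad i=1,\dots,m,\quad u\in R^n.\tag{12}$$

Let $D$ be the set of coefficients for which (12) is solvable. For $\varrho>0$, form the vectors $a_0=(1,0)$ and $a_i=-(c_i,\varrho b_i)$ in $R^{1+n}$. If $z=(z_0,z')$ solves (1) for these vectors, then $u=\varrho z'/z_0$ solves (12).

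**Theorem 5**

(i) The least depth of a formula on $D$ that solves (12) is $\min\{m,n\}$. Generalized formulas do not lower it.

(ii) Formula A gives an explicit analytic solution on $D$ such that

$$\|u\|\le\tfrac43(m+1)\sqrt{\varrho^2+\|\bar u\|^2}$$

for every $\bar u$ satisfying the nonstrict form of (12).

(iii) Let $\mathcal U$ be a polyhedron with nonempty interior. On the set of $(c,b)$ for which $c+b^Tu<0$ has a solution in $\mathcal U$, Formula A gives an analytic solution $u(c,b)\in\operatorname{int}\mathcal U$. It preserves the small control property: if $(c,b)\to0$ and there are solutions in $\mathcal U$ tending to 0, then $u(c,b)\to0$.

**Proof** (i) The upper bound is Theorem 4 with $\varrho=1$. The proof of Theorem 3 never varies its first column $\epsilon_1$, so it applies within the affine space where that column is fixed. Apply it to $z=(1,u)$.

(ii) Use the normalization of $(\varrho,\bar u)$ as $y$ in (9), for the column $a_0$. This gives

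$$\frac{z_0}{\|z\|}\ge\frac{3\varrho}{4(m+1)\sqrt{\varrho^2+\|\bar u\|^2}} .$$

The bound follows from $\|u\|\le\varrho\|z\|/z_0$.

(iii) Adjoin the strict facet inequalities of $\mathcal U$. The system remains solvable because $\operatorname{int}\mathcal U$ is dense in $\mathcal U$. Apply (ii) with $\varrho=c^2+\|b\|^2$, which is positive on the stated set. ∎

## 6. An Example and Remarks

For three vectors there is a short formula of depth 2, which is optimal when $n\ge3$. It covers an objective with two constraints in (2), and two inequalities in (12).

Put $u_i=a_i/\|a_i\|$. For $\{i,j,l\}=\{1,2,3\}$, let

$$\kappa_i=\tfrac12\|u_j+u_l\|,\qquad s_i=\kappa_j\kappa_l(1+\kappa_j+\kappa_l),$$

$$z=\sum_{i=1}^3\big(s_j+s_l+2\kappa_i^2\kappa_j\kappa_l\big)\,u_i .$$

All $\kappa_i$ are positive on $U$. Expanding with $u_j^Tu_l=2\kappa_i^2-1$ gives

$$u_i^Tz=\big(S+\sqrt{S^2+\Gamma}\big)s_i,\qquad S=1+u_1^Tu_2+u_1^Tu_3+u_2^Tu_3 .$$

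Here $\Gamma$ is the Gram determinant of the $u_i$, and $S^2+\Gamma=(4\kappa_1\kappa_2\kappa_3)^2$. The same factor occurs in the copositivity test of [18].

The factor is clearly positive if $\Gamma>0$. If $\Gamma=0$ and $A\in U$, the three vectors lie in an open half-plane. Their consecutive angles $2\phi,2\chi$ satisfy $\phi+\chi<\pi/2$, so $S=4\cos\phi\cos\chi\cos(\phi+\chi)>0$. Hence $A^Tz>0$ on all of $U$.

**Remark 1** Formula A is long, and its constants have not been optimized. We make no claim that it is faster than a linear programming solver. The formula of Theorem 4 contains exponents that we have not computed, and we do not prove (9) for it. We leave open whether a universal formula can have length polynomial in both $p$ and $n$.

**Remark 2** Theorem 3 depends on analyticity. If $\max\{\cdot,0\}$ is admitted, then

$$\sum_Jv_J\prod_i\max\{a_i^Tv_J,0\}^{k+1}$$

is a piecewise polynomial solution of class $C^k$ with no nesting.
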